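\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ent}{\mathsf H}
\newcommand{\D}{\mathsf D}
\newcommand{\ind}{\mathsf{Ind}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Bet}{\mathsf{Bet}}

\title{A Short Proof of the Unified Equivalence between\\ Hardness and Pseudoentropy}
\author{Claude}
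\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Vadhan (2025) showed that one small circuit witnesses the equivalence between hardness and pseudoentropy for all entropy notions with bounded, efficiently computable subgradients. We give a short, elementary proof of their theorem with no loss in parameters.

The witness has a one-line definition: among the predictors whose probabilities lie on a fixed dyadic grid, take one that minimizes log loss plus a multiple of circuit size. A successful distinguisher would supply a profitable bet against this predictor, and the bet would yield a better predictor on the same grid. The argument needs no mirror descent, convex duality, softmax, or tracking of numerical error. The same bet also proves the uniform version of the theorem.
\end{abstract}

\section{Introduction}

\subsection{Background on Pseudoentropy Characterizations}

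A random variable that is hard to predict should look random to an efficient observer. Yao~\cite{Yao82} made this precise for maximal unpredictability. Vadhan and Zheng~\cite{VZ12,Zhe14} proved quantitative versions for min-entropy and Shannon entropy, and Zheng~\cite{Zhe14} treated entropies $\Ent_\varphi$ defined by a differentiable, strictly convex function $\varphi$. There, hardness is measured by the Bregman divergence $\D_\varphi$. Casacuberta, Dwork, and Vadhan~\cite{CDV24} derived such characterizations from multicalibration~\cite{HKRR18}, at a cost exponential in the alphabet size. Hu and Vadhan~\cite{HV25} then obtained a common witness for many entropy notions at polynomial cost.

\begin{theorem}[\cite{HV25}, informally stated]
\label{thm:informal}
Let $(X,Y)$ take values in $\zo^n\times\zo^\ell$, where $\ell=O(\log n)$, and let $p=\poly(n)$. There is a randomized polynomial-size circuit $S$ with two properties:
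\begin{enumerate}
\item Circuits of size $p$ distinguish $(X,S(X))$ from $(X,Y)$ with advantage at most $1/p$.
\item For every convex $\varphi$ whose subgradient is bounded and computable in size $p$,
\[
\Ent_\varphi(S(X)|X)-\Ent_\varphi(Y|X)\ \ge\ \D_\varphi\big((X,Y)\,\|\,(X,S(X))\big)-1/p.
\]
\end{enumerate}
\end{theorem}

Almost all of the work in proving this theorem goes into an \emph{Enhanced Regularity/Leakage-Simulation Lemma}. It provides an efficient simulator that fools distinguishers even when they see the simulator's own probability vector, extending results of \cite{TTV09,JP14,DKRRY21}. Hu and Vadhan build the simulator by multiplicative weights, a method also used for large alphabets in \cite{VZ13,CCL18,DLLT23}. More recently, Gopalan, Prabhakaran, and Tankala~\cite{GPT26} gave an exact characterization of pseudoentropy through maximum-entropy optimization. For the full statement considered here, with its common witness and circuit size bound, the proof in \cite{HV25} is the simplest earlier one we know.

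\subsection{Our Contributions}

We give a simpler proof of the main theorem of \cite{HV25}, stated below as Theorem~\ref{thm:main}. The original proof analyzes an ideal real-valued iteration and then shows that a circuit can follow it closely. Its ingredients are:
\begin{itemize}
\item convex conjugates and a mirror descent potential, to bound the number of iterations (Section~3.1 and Lemmas~3.2 and~4.2 there);
\item smoothness of log-sum-exp and the Lipschitz property of softmax, obtained from Pinsker's inequality and the duality between strong convexity and smoothness (Lemma~3.3 and Appendix~A);
\item a circuit that approximates softmax by Taylor expansion and division (Lemma~4.4);
\item an induction with five invariants, which controls the drift between the ideal and the computed iterates (Lemma~4.3).
\end{itemize}
We use none of these. Our simulator minimizes an explicit objective over a finite set. We prove one lemma (Lemma~\ref{lm:bet}), whose only analytic input is $\ln(1+z)\ge z-z^2$. The simulator's two properties then follow by comparing it with two competitors. The additive term $L\cdot\poly(1/\eps,\log L)$ in the original size bound comes out as $O(L\log L\cdot\log^2(L/\eps)/\eps^2)$, where $L=2^\ell$ and $\eps$ is the error.

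The proof of the main theorem consists of Sections~\ref{sec:prelim}, \ref{sec:reg-nonunif}, and~\ref{sec:char-nonunif}. Sections~\ref{sec:reg-unif} and~\ref{sec:char-unif} recover the uniform version from the same lemma. We do not revisit the separate exponential lower bound of \cite{HV25}.

\paragraph{Sources of the ideas.}
B{\l}asiok, Gopalan, Hu, Kalai, and Nakkiran~\cite{BGHKN24} showed that minimizing loss plus a size penalty yields multicalibration, and our extremal argument follows theirs. They present it for binary labels and real-valued predictors, with squared loss and more generally with proper losses. That a distinguisher can be used to lower log loss also appears in work on language models~\cite{AGK22,CV25}, and the link between log loss and betting goes back to Kelly~\cite{Kel56}. The real-valued form of our bet is the Weighted-Score Update of Freeman, Pennock, Podimata, and Vaughan~\cite{FPPV20}. They analyze it with the same inequality for $\ln(1+z)$, which is familiar from~\cite{CMS07}. The short passage from regularity to pseudoentropy in Section~\ref{sec:char} is that of Hu and Vadhan, whose converse follows~\cite{VZ12,Zhe14}.

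What we add is a version of the update that maps a finite grid exactly into itself, with rounding that can only decrease the loss. This lets the extremal argument run directly on Boolean circuits while keeping the factor $\log L$ that the theorem requires.

\section{Technical Overview}

\subsection{Notation}

We use the notation of \cite{HV25}. Let $\Delta_L$ be the set of probability vectors on $[L]=\{1,\ldots,L\}$. We assume $L\ge2$, the case $L=1$ being trivial. Fix a distribution $\mu$ on $\zo^n$. A function $g^*:\zo^n\to\Delta_L$ describes the pair $(X,Y)$ in which $X\sim\mu$ and $Y\sim g^*(X)$. For $g,h:\zo^n\to\R^L$, write $\langle g,h\rangle:=\E_{x\sim\mu}\langle g(x),h(x)\rangle$. Let $\size(g)$ be the circuit complexity of $g$, and let $\Time(T)$ be the set of $g:\zo^n\to\Delta_L$ with $\size(g)\le T$.

\begin{definition}[Indistinguishability]
The class $\ind(g^*;T,\eps)$ consists of those $s:\zo^n\to\Delta_L$ such that $|\langle s-g^*,f\rangle|\le\eps$ for all $f:\zo^n\to[-1,1]^L$ with $\size(f)\le T$.
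\end{definition}

\begin{definition}[Entropy and Bregman divergence]
\label{def:entropy}
Let $\varphi:\Delta_L\to\R$ be convex, with a fixed subgradient $\nabla\varphi(v)$ at each $v\in\Delta_L$. For $g,h:\zo^n\to\Delta_L$, set
\[
\Ent_\varphi(g):=-\E_{x\sim\mu}[\varphi(g(x))],
\qquad
\D_\varphi(h\|g):=\Ent_\varphi(g)-\Ent_\varphi(h)-\langle h-g,\nabla\varphi\circ g\rangle .
\]
\end{definition}

We have $\D_\varphi(g\|g)=0$, and the subgradient inequality gives $\D_\varphi(h\|g)\ge0$.

A \emph{general distinguisher} is a function $\tau:\zo^n\times\Delta_L\to[-1,1]^L$. We write $\tau_g(x):=\tau(x,g(x))$ and call $\langle g-g^*,\tau_g\rangle$ the \emph{advantage} of $\tau$ against $g$.

\subsection{Formal Statement of Results}

\begin{theorem}[{\cite[Theorem~2.5]{HV25}}, with an explicit additive term]
\label{thm:main}
Let $T>0$ and $\eps\in(0,1)$, and let $\Phi$ be a family of convex functions on $\Delta_L$. Suppose that for each $\varphi\in\Phi$, the map $\nabla\varphi$ takes values in $[-1,1]^L$ and is approximated within $\ell_\infty$ error $\eps/4$ by a circuit of size at most $T_\Phi$. There are bounds
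\[
T'=O\left(\frac{\big(T+T_\Phi+L\log^2(L/\eps)\big)\log L}{\eps^2}\right)
\qquad\text{and}\qquad
T''=O(T+T_\Phi)
\]
such that the following hold for every $g^*:\zo^n\to\Delta_L$.
\begin{enumerate}
\item Some $s\in\ind(g^*;T,\eps)\cap\Time(T')$ satisfies
\begin{equation}
\label{eq:forward}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ \ge\ \D_\varphi(g^*\|s)-\eps
\qquad\text{for all }\varphi\in\Phi.
\end{equation}
\item Conversely, for all $\varphi\in\Phi$, all $s\in\ind(g^*;T'',\eps/2)$, and all $g\in\Time(T)$,
\begin{equation}
\label{eq:converse}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ \le\ \D_\varphi(g^*\|g)+\eps.
\end{equation}
\end{enumerate}
\end{theorem}

The uniform counterpart is Theorem~\ref{thm:unif}.

\subsection{Proof Idea: Betting against the Best Predictor}

For two labels, a regularity lemma has a well-known short proof: add a small multiple of the distinguisher to the predictor, clip, and observe that the squared loss drops. With $L$ labels, a vector $t\in[-1,1]^L$ can have squared length $L$. That analysis then gives $L/\eps^2$ copies of the distinguisher, whereas Theorem~\ref{thm:main} allows only $O((\log L)/\eps^2)$. So we work with log loss, which starts at about $\ln L$.

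Suppose a predictor announces $v\in\Delta_L$ and a distinguisher answers $t\in[-1,1]^L$. Consider the bet that multiplies our wealth by
\[
1+\eta\big(\langle v,t\rangle-t_y\big)
\]
when the label is $y$. This bet is fair if $y\sim v$. Hence multiplying each $v_y$ by its payoff gives another probability vector, and no normalization is needed. The drop in log loss equals the expected logarithm of the payoff under the true labels, which is $\eta$ times the advantage, up to $O(\eta^2)$.

Since we already lose $O(\eta^2)$, we can afford to pay a fee of $\eta^2$ on the bet. The fee frees enough probability mass to round every coordinate \emph{up} to a grid of spacing at most $\eta^2/L$, and raising a coordinate never increases log loss. Thus an advantage above $9\eta$ lowers the loss by more than $\eta^2$, at the cost of a fixed number $W$ of gates. If we charge $\eta^2/W$ per gate, the predictor with the least total of loss and charge admits no such advantage.

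\section{Preliminaries}
\label{sec:prelim}

Circuits are Boolean with bounded fan-in, and their size counts all non-input gates, including the outputs. Numbers are written in binary with a sign bit, and are padded with zeros when more digits are requested. Two $b$-bit numbers can be added or multiplied exactly with $O(b^2)$ gates.

We use the inequality
\begin{equation}
\label{eq:log}
\ln(1+z)\ \ge\ z-z^2\qquad\text{for }z\ge-1/2.
\end{equation}
Indeed, the difference of the two sides vanishes at $0$, and its derivative $z(1+2z)/(1+z)$ has the sign of $z$ when $z>-1/2$.

\section{Enhanced Regularity/Leakage-Simulation Lemma}

\subsection{Nonuniform Setting}
\label{sec:reg-nonunif}

\begin{theorem}
\label{thm:reg}
For all $T>0$, $\eps\in(0,1)$, and $g^*:\zo^n\to\Delta_L$, there is a function $s:\zo^n\to\Delta_L$ such that
\begin{enumerate}
\item $\size(s)=O\big((T+L\log^2(L/\eps))(\log L)/\eps^2\big)$;
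\item $|\langle s-g^*,\tau_s\rangle|\le\eps$ for every general distinguisher $\tau$ with $\size(\tau)\le T$.
\end{enumerate}
\end{theorem}

Let $\eta\le1/8$ be a power of $1/2$, to be chosen below, and let $b:=\lceil\log_2(L/\eta^2)\rceil$. Our grid is
\[
V:=\{v\in\Delta_L:\ \text{every $v_y$ is a positive integer multiple of $2^{-b}$}\}.
\]

\begin{lemma}[Betting on the grid]
\label{lm:bet}
There is a map $\Bet:V\times[-1,1]^L\to V$ of circuit complexity $O(Lb^2)$ such that $v'=\Bet(v,t)$ satisfies
\[
\ln\frac{v'_y}{v_y}\ \ge\ \eta\big(\langle v,t\rangle-t_y\big)-8\eta^2
\qquad\text{for all }y\in[L].
\]
\end{lemma}

\begin{proof}
Obtain $\hat t\in[-1,1]^L$ from $t$ by ignoring all binary digits of weight less than $\eta$, so that $\|\hat t-t\|_\infty\le\eta$. Put
\[
z_y:=\eta\big(\langle v,\hat t\rangle-\hat t_y\big)-\eta^2 .
\]
Then $|z_y|\le(2+\eta)\eta$, so $|z_y|\le1/2$ and $z_y^2\le5\eta^2$. The numbers $v_y(1+z_y)$ are positive and sum to exactly $1-\eta^2$. Round each of them up to a multiple of $2^{-b}$. This adds at most $L2^{-b}\le\eta^2$ in total, so the sum is still at most $1$. Add the missing mass to the first coordinate, and call the result $v'$. Then $v'\in V$ and $v'_y\ge v_y(1+z_y)$ for every $y$. By \eqref{eq:log},
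\[
\ln\frac{v'_y}{v_y}\ \ge\ z_y-z_y^2\ \ge\ \eta\big(\langle v,t\rangle-t_y-2\eta\big)-\eta^2-5\eta^2,
\]
as claimed. The computation consists of $O(L)$ additions, multiplications, and roundings. Every number involved is a multiple of $2^{-3b}$ of absolute value at most $2$, so $O(Lb^2)$ gates suffice.
\end{proof}

The \emph{log loss} of a function $g:\zo^n\to V$ is
\[
\Loss(g):=\E_{x\sim\mu,\ y\sim g^*(x)}\left[\ln\frac1{g(x)_y}\right]\ \ge\ 0 .
\]
For any $f:\zo^n\to[-1,1]^L$, averaging Lemma~\ref{lm:bet} over $x\sim\mu$ and $y\sim g^*(x)$ gives
\begin{equation}
\label{eq:gain}
\Loss(g)-\Loss(g')\ \ge\ \eta\,\langle g-g^*,f\rangle-8\eta^2,
\qquad\text{where } g'(x):=\Bet(g(x),f(x)).
\end{equation}
Let $g_0:\zo^n\to V$ be the constant function that gives mass $2^{-\lceil\log_2L\rceil}$ to each label $y\ge2$ and the remaining mass to label $1$. All of its coordinates are at least $1/(2L)$, so $\Loss(g_0)\le\ln(2L)$.

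\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Take $\eta\in(\eps/18,\eps/9]$. Let $W:=T+cLb^2$, where the absolute constant $c$ is large enough that $g_0$ and both maps $(v,t)\mapsto\Bet(v,\pm t)$ have circuits of size $cLb^2$. Among the finitely many functions $g:\zo^n\to V$, let $s$ be one that minimizes
\[
J(g):=\Loss(g)+\frac{\eta^2}{W}\cdot\size(g).
\]

To bound the size of $s$, compare it with $g_0$. We have
\[
\frac{\eta^2}{W}\cdot\size(s)\ \le\ J(s)\ \le\ J(g_0)\ \le\ \ln(2L)+\eta^2,
\]
so $\size(s)=O(W(\log L)/\eps^2)$. This is the first claim.

Now let $\size(\tau)\le T$, fix a sign, and compare $s$ with $s'(x):=\Bet\big(s(x),\pm\tau(x,s(x))\big)$. A circuit for $s'$ needs to compute $s(x)$ only once, so $\size(s')\le\size(s)+W$. From $J(s)\le J(s')$ and \eqref{eq:gain} we get
\[
\eta^2\ \ge\ \Loss(s)-\Loss(s')\ \ge\ \pm\eta\,\langle s-g^*,\tau_s\rangle-8\eta^2 .
\]
Hence $|\langle s-g^*,\tau_s\rangle|\le9\eta\le\eps$.
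\end{proof}

\begin{remark}
The same proof gives the oracle form of the lemma \cite[Theorem~4.1]{HV25}, for an arbitrary family of general distinguishers. Allow them as oracle gates, and count each such gate as $T:=Lb^2$ ordinary gates in the definition of $\size$. The minimizer then has $O((\log L)/\eps^2)$ oracle gates and $O(Lb^2(\log L)/\eps^2)$ ordinary gates.
\end{remark}

\subsection{Uniform Setting}
\label{sec:reg-unif}

An efficient algorithm cannot search over all circuits, but it can keep betting for as long as it is offered a profitable bet. We recall the model of \cite{HV25}, with the convention that $T\ge n$, so that an input can be read within the time bound.

\begin{definition}[General distinguishing oracle]
An \emph{$(m,T)$-oracle} $\cA$ is a time-$T$ algorithm that receives $m$ data points and describes a general distinguisher that can be evaluated in time $T$. To \emph{run $\cA$ against $g$} is to give it $m$ independent points $(x,g(x),y,y^*)$, where $x\sim\mu$, and $y\sim g(x)$ and $y^*\sim g^*(x)$ are independent given $x$. We call $g$ \emph{$(\cA,\eps,\delta)$-distinguishable} if the output has advantage greater than $\eps$ against $g$ with probability at least $1-\delta$. Otherwise $g$ is \emph{$(\cA,\eps,\delta)$-indistinguishable}.
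\end{definition}

We treat two oracles at once. The case $\cA=\cB$ is \cite[Theorem~4.8]{HV25}.

\begin{theorem}
\label{thm:reg-unif}
There is an algorithm $\cS$ that, given $\eps,\delta\in(0,1/2)$, two $(m,T)$-oracles $\cA$ and $\cB$, and independent samples $(x,y^*)$ with $x\sim\mu$ and $y^*\sim g^*(x)$, outputs a function $s:\zo^n\to\Delta_L$ with the following guarantees.
\begin{enumerate}
\item $\cS$ uses $\poly(m,\log L,1/\eps,\log(1/\delta))$ samples. Running $\cS$ and evaluating $s$ each take time $\poly(m,T,L,1/\eps,\log(1/\delta))$.
\item With probability at least $1-\delta$, the function $s$ is both $(\cA,\eps,\delta')$- and $(\cB,\eps,\delta')$-indistinguishable. Here $\delta'=\Omega(\delta\eps^2/\log L)$ depends only on $\eps$, $\delta$, and $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta\in(\eps/36,\eps/18]$, and set $K:=\lceil\ln(2L)/\eta^2\rceil$ and $\delta':=\delta/(4K)$. Starting from $g=g_0$, repeat the following round at most $K$ times, and then output $s:=g$.
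\begin{quote}
Run $\cA$ and $\cB$ against $g$ on fresh data. For each of the two outputs $\tau$, estimate its advantage by averaging $\langle g(x),\tau_g(x)\rangle-\tau_g(x)_{y^*}\in[-2,2]$ over $m':=\lceil128\eps^{-2}\ln(2/\delta')\rceil$ fresh samples. If the estimate for some $\tau$ exceeds $3\eps/4$, replace $g$ by $x\mapsto\Bet(g(x),\tau_g(x))$ for one such $\tau$. Otherwise stop.
\end{quote}
This uses at most $2K(m+m')$ samples. Evaluating $g$ takes at most $K$ calls to distinguishers and $K$ calls to the explicit procedure $\Bet$. Sampling from $g(x)\in V$ takes $b$ random bits. The first claim follows.

In each round and for each oracle, consider two bad events. One is that the estimate errs by more than $\eps/4$. The other is that $g$ is distinguishable by this oracle with parameters $(\eps,\delta')$, yet the output has advantage at most $\eps$. Conditioned on the earlier rounds, each has probability at most $\delta'$, by Hoeffding's inequality and by definition, respectively. So with probability at least $1-4K\delta'=1-\delta$, no bad event occurs.

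In that case every update has advantage greater than $\eps/2\ge9\eta$, so by \eqref{eq:gain} it lowers the loss by more than $\eta^2$. After $K$ updates the loss would be negative. The algorithm therefore stops in a round where both estimates are at most $3\eps/4$, and hence both advantages are at most $\eps$. As no bad event occurred in that round, $g$ is indistinguishable by both oracles.
\end{proof}

\section{Pseudoentropy Characterizations}
\label{sec:char}

For all $s,g,g^*:\zo^n\to\Delta_L$, subtracting the expression for $\D_\varphi(s\|g)$ in Definition~\ref{def:entropy} from that for $\D_\varphi(g^*\|g)$ gives
\begin{equation}
\label{eq:identity}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ =\ \D_\varphi(g^*\|g)-\D_\varphi(s\|g)-\langle s-g^*,\nabla\varphi\circ g\rangle .
\end{equation}

\subsection{Nonuniform Setting}
\label{sec:char-nonunif}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
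For $\varphi\in\Phi$, let $r_\varphi:\Delta_L\to[-1,1]^L$ be the assumed approximation to $\nabla\varphi$, with its outputs clipped to $[-1,1]$. It has size $O(T_\Phi)$ and error at most $\eps/4$. Since $\|s(x)-g^*(x)\|_1\le2$, replacing $\nabla\varphi$ by $r_\varphi$ changes the last term of \eqref{eq:identity} by at most $\eps/2$.

For the first part, apply Theorem~\ref{thm:reg} with error $\eps/2$ and a size bound $O(T+T_\Phi)$ large enough to cover two kinds of distinguisher:
\[
\tau(x,v)=f(x)\ \text{ with }\size(f)\le T,
\qquad\text{and}\qquad
\tau(x,v)=r_\varphi(v)\ \text{ with }\varphi\in\Phi .
\]
We obtain $s\in\Time(T')$. The first kind shows that $s\in\ind(g^*;T,\eps)$. The second shows that $\langle s-g^*,\nabla\varphi\circ s\rangle\le\eps/2+\eps/2$ for every $\varphi\in\Phi$. Setting $g=s$ in \eqref{eq:identity} now gives \eqref{eq:forward}.

For the second part, let $g\in\Time(T)$ and $f:=-r_\varphi\circ g$, so that $\size(f)\le T''$ for a suitable $T''=O(T+T_\Phi)$. Since $\D_\varphi(s\|g)\ge0$, identity \eqref{eq:identity} shows that every $s$ satisfies
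\begin{equation}
\label{eq:one-test}
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ \le\ \D_\varphi(g^*\|g)+\langle s-g^*,f\rangle+\eps/2 .
\end{equation}
If $s\in\ind(g^*;T'',\eps/2)$, the inner product is at most $\eps/2$, which proves \eqref{eq:converse}.
\end{proof}

\subsection{Uniform Setting}
\label{sec:char-unif}

Following \cite{HV25}, we call an oracle $\cB$ a \emph{weak agnostic calibration oracle} for $\Phi$, with parameters $(\eps_1,\eps,\delta')$, if $g$ is $(\cB,\eps,\delta')$-distinguishable whenever $\langle g-g^*,\nabla\varphi\circ g\rangle>\eps_1$ for some $\varphi\in\Phi$. Hu and Vadhan also require that $\cB$ and its output ignore $x$, and that $\cA$ and its output ignore the probability vector. We do not need these restrictions.

\begin{theorem}[{\cite[Theorem~5.3]{HV25}}]
\label{thm:unif}
In the setting of Theorem~\ref{thm:reg-unif}, suppose that $\cB$ is a weak agnostic calibration oracle for $\Phi$ with parameters $(\eps_1,\eps,\delta')$. Then with probability at least $1-\delta$, the output $s$ of $\cS$ is $(\cA,\eps,\delta')$-indistinguishable and satisfies
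\[
\Ent_\varphi(s)-\Ent_\varphi(g^*)\ \ge\ \D_\varphi(g^*\|s)-\eps_1\qquad\text{for all }\varphi\in\Phi.
\]
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the function $s$ is indistinguishable by both oracles. The assumption on $\cB$ then forces $\langle s-g^*,\nabla\varphi\circ s\rangle\le\eps_1$ for all $\varphi\in\Phi$. Set $g=s$ in \eqref{eq:identity}.
\end{proof}

The uniform converse \cite[Theorem~2.7]{HV25} is already contained in \eqref{eq:one-test}. If $g$ and $r_\varphi$ are computable in uniform time $T$ and $O(T_\Phi)$, then $f=-r_\varphi\circ g$ is computable in uniform time $O(T+T_\Phi)$. It does not depend on $\mu$ or $g^*$, and every $s$ with $\langle s-g^*,f\rangle\le\eps/2$ satisfies \eqref{eq:converse}.

\end{document}
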